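# Closed-Loop Sampling Complexity of Path Integral Control with a Bounded Terminal Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sampling-based controller learns about an obstacle by evaluating a cost on simulated trajectories. We ask how many evaluations *any* controller needs over an entire closed-loop run. The system is a known diffusion whose noise enters with the control, the control cost is $\frac\lambda2|u|^2$, and the unknown is a terminal penalty with values in $[0,\omega]$. The controller must follow the optimal control with integrated mean-square error $\epsilon^2$ up to a time $T_0$ before the horizon $T$. Let $I$ be the mutual information between the uncontrolled states at $T_0$ and $T$. For nonlinear systems with positive, regular transition densities and $1\le I<\infty$, the minimax expected number of evaluations has order $I^2/\epsilon^2$ as $\epsilon\to0$. For linear time-varying systems it equals
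$$(1+o(1))\,\sinh^2\!\Big(\frac{\omega}{2\lambda}\Big)\frac{I^2}{\epsilon^2}$$
as $\epsilon\to0$ and $I\to\infty$, uniformly over systems of a given dimension, with $\omega/\lambda$ fixed. For controllable, unstable, time-invariant linear systems whose only state cost is a bounded 1-Lipschitz terminal penalty, the law holds over the whole horizon, as $T\to\infty$ and then $\epsilon\to0$. There $I$ is replaced by $T$ times the sum of the unstable eigenvalues. The lower bounds allow arbitrary adaptive sampling. The upper bounds use the transition density and count only evaluations of the penalty.

## I. INTRODUCTION

A controller that plans by simulation has to keep simulating. As disturbances arrive, the outcomes examined earlier become unlikely, and new ones take their place. The cost of a run therefore depends on the size of one Monte Carlo estimate and also on how quickly samples become obsolete.

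Yoon, Tao, Kim, Hovakimyan and Voulgaris [1] studied the first factor for the path integral (PI) method [2]. Their sufficient sample size for one control vector is proportional to $e^{2\mathbb E[S]/\lambda}$, where $S$ is the trajectory cost. For unstable linear systems with quadratic cost, the growth of the state covariance $\mathbf P_t$ makes this bound doubly exponential in the horizon. The bound leaves out the time step $\Delta t$. Restoring it multiplies the sample size by $1/\Delta t$, and a run consists of $T/\Delta t$ such estimates.

This paper determines how far the total can be reduced when the part of the cost that has to be sampled is a bounded terminal penalty, such as the indicator of a set to avoid. No time step appears in the answer. The covariance does appear, but only through the square of a log-determinant.

### A. Relevant Research and Contribution

Finite-sample bounds for PI estimators were developed further in [3]–[5], and closed-loop guarantees are given in [5], [6]. Exponential lower bounds appear in [7], [8]. They concern the chance that independent draws from specified proposals contain a good control sequence. Chatterjee and Diaconis [9] identify the sample size of importance sampling with a given proposal. None of these results limits a controller that is free to change its proposal [10], reuse its samples [11], or replace the estimator. We are not aware of a published lower bound for such controllers over a closed-loop run.

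We obtain three results for an unknown bounded terminal penalty.

1. For each nonlinear system with a regular positive transition density, the complexity as $\epsilon\to0$ is determined up to constants by a mutual information $I$, provided $1\le I<\infty$ (Proposition 1).
2. For linear systems we find the exact leading constant as $\epsilon\to0$ and $I\to\infty$. The error terms are uniform in the system matrices and the horizon (Proposition 2).
3. For controllable unstable linear systems with a Lipschitz penalty and no other state cost, the complexity at small $\epsilon$ is quadratic in the horizon, with an explicit constant (Corollary 2).

The optimal rule keeps every sample. It adds new ones so that the density of samples stays proportional to the *running maximum* of the predicted density of the terminal state.

Several tools are borrowed. The lower bound uses the integration by parts behind the van Trees inequality [12]. The calculus of a martingale and its maximum follows Azéma and Yor [13], and the link between the maximum and entropy goes back to Doob and Gundy [14]. Sampling by the maximum of several weights is used in [15], and coupling many distributions through one Poisson process is used in [16]. Running-maximum policies are also familiar from irreversible investment [17].

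## II. PRELIMINARIES

### A. Notations

The Euclidean norm is $|\cdot|$, the identity matrix is $\mathbf I$, and $\mathrm{KL}$ is relative entropy. An integral with no variable shown is over $z\in\mathbb R^n$. Time integrals with no limits run over $[0,T_0]$. For $\omega,\lambda>0$ put
$$b=e^{-\omega/\lambda},\qquad \gamma=\sinh\frac{\omega}{2\lambda}=\frac{1-b}{2\sqrt b}.$$
Constants $C$ may change from line to line. In Section III-A they depend only on $\omega/\lambda$. In Section III-B they depend only on $\omega/\lambda$ and $n$.

### B. Path Integral Methods

Consider the system
$$dx_s=f(x_s,s)\,ds+\mathbf B(x_s,s)\,dW_s,\qquad dW_s=u_s\,ds+d\xi_s, \tag{1}$$
where $x_0\in\mathbb R^n$ is fixed and $\xi$ is a Brownian motion in $\mathbb R^m$. The cost is $\mathbb E[\phi(x_T)+\frac\lambda2\int_0^T|u_s|^2ds]$.

From now on, $\mathbb P$ and $\mathbb E$ refer to the uncontrolled law, under which $W$ is a Brownian motion. Fix $T_0<T$. For $s\le T_0$, let $p_s(z)$ be the conditional density of $x_T$ given the path up to time $s$, and write
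$$dp_s(z)=\sigma_s(z)^\top dW_s,\qquad \bar p_s(z)=\max_{r\le s}p_r(z).$$
Regularity conditions are given in Assumption 1. The mutual information between $x_{T_0}$ and $x_T$ is
$$I=\mathbb E\int p_{T_0}\log\frac{p_{T_0}}{p_0}.$$

With the weight $w=e^{-\phi/\lambda}$, the optimal control is given by the PI formula [2]:
$$u_s^*=\frac{D_s}{\Psi_s},\qquad \Psi_s=\int w\,p_s,\qquad D_s=\int w\,\sigma_s. \tag{2}$$
Its closed-loop law on $[0,T_0]$ is $\mathbb Q^*=(\Psi_{T_0}/\Psi_0)\,\mathbb P$, with expectation $\mathbb E^*$.

### C. Sampling-Based Controllers

A *sample* is one evaluation of $\phi$. Thus a simulated trajectory costs one sample, whatever proposal generated it.

**Definition 1.** A *controller* knows everything except $\phi$. At stopping times $r_1\le r_2\le\cdots$ it selects points $z_1,z_2,\dots$ and receives $\phi(z_i)$. The times, the points and the progressively measurable input $u$ are determined by a random seed, the past of $W$, and the answers received so far. We use the weak formulation. For each $\phi$, the process
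$$R_s=\exp\Big(\int_0^su^\top dW-\frac12\int_0^s|u|^2dr\Big)$$
must be a $\mathbb P$-martingale, and the closed-loop law is $\mathbb Q=R_{T_0}\mathbb P$.

Let $N$ be the number of samples taken by time $T_0$. The *sampling complexity* $N^*(\epsilon)$ is the infimum of $\sup_\phi\mathbb E_{\mathbb Q}N$ over controllers satisfying
$$\mathbb E_{\mathbb Q}\int|u_s-u_s^*|^2ds\le\epsilon^2\quad\text{for every admissible }\phi. \tag{3}$$

By Girsanov's theorem, the left side of (3) equals $2\,\mathrm{KL}(\mathbb Q\|\mathbb Q^*)$. Multiplied by $\lambda/2$, it is the excess cost of using $u$ until $T_0$ and $u^*$ afterwards. When $\mathbf B$ has full column rank, observing $W$ is the same as observing the state. Corollary 1 explains why the gap $T-T_0$ is needed, and Corollary 2 removes it for Lipschitz penalties.

### D. Monte Carlo Integration with Retained Samples

Fix $\nu>0$, and take as the seed a unit-rate Poisson process on $\mathbb R^n\times(0,\infty)$. For each of its points $(z,v)$, evaluate $\phi(z)$ at the first time that $\nu p_s(z)\ge v$.

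Under both $\mathbb P$ and $\mathbb Q^*$ the seed is independent of $W$. Given $W$, the points sampled by time $s$ therefore form a Poisson process with intensity $\nu\bar p_s$. For a scalar or vector function $F$ define
$$\hat E_s[F]=\sum_{i:\,r_i\le s}\frac{F(z_i)}{\nu\,\bar p_s(z_i)}.$$
Given $W$, the error $\Delta=\hat E_s[F]-\int F$ has mean zero and satisfies (see the Appendix)
$$\mathbb E[|\Delta|^2\mid W]=\frac1\nu\int\frac{|F|^2}{\bar p_s},\qquad \mathbb E[|\Delta|^4\mid W]\le\frac3{\nu^2}\Big(\int\frac{|F|^2}{\bar p_s}\Big)^2+\frac1{\nu^3}\int\frac{|F|^4}{\bar p_s^3}. \tag{4}$$
We write $\hat\Psi_s$ for $\hat E_s[wp_s]$ clipped to $[b,1]$.

## III. RESULTS

### A. Sampling complexity with the mutual information

**Assumption 1.** The coefficients $f,\mathbf B$ are continuous, and the uncontrolled equation has a unique strong solution. For $s\le T_0$, its transition law from $(s,x)$ to time $T$ has a positive density $p(s,x;z)$. For each $z$ this density is a $C^{1,2}$ solution of the backward Kolmogorov equation. Both $p$ and $\nabla_xp$ are jointly continuous in $(s,x,z)$, and $I<\infty$.

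Under this assumption $p_s(z)=p(s,x_s;z)$ and $\sigma_s(z)=\mathbf B^\top\nabla_xp(s,x_s;z)$.

**Assumption 2.** The admissible penalties are all Borel functions $\phi:\mathbb R^n\to[0,\omega]$. In particular, $b\le w\le1$.

**Proposition 1.** *Under Assumptions 1 and 2,*
$$\liminf_{\epsilon\to0}\epsilon^2N^*(\epsilon)\ge\gamma^2I^2,\qquad\text{and}\qquad N^*(\epsilon)\le\frac{C(1+I)^2}{\epsilon^2}\quad\text{for all }\epsilon>0.$$
*The constant $C$ depends only on $\omega/\lambda$. The lower bound holds even if $\phi$ is known to be of the form $\omega\mathbf 1_O$.*

The intuition for the square is that the samples must be renewed about $I$ times. Each batch is allowed an error $\epsilon^2/I$, and so needs about $I/\epsilon^2$ points.

*Proof.* We use two lemmas. Set
$$k_s=\frac{\sigma_s}{\bar p_s},\qquad Y=\int\!\!\int\frac{|\sigma_s|^2}{p_s}\,ds,\qquad K=\mathbb E\int\!\!\int\frac{|\sigma_s|^2}{\bar p_s}\,ds.$$

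**Lemma 1.**

*(a) If $r\le T_0$ is a stopping time and $z$ is determined at time $r$, then $\mathbb E[\int_r^{T_0}|k_s(z)|^2ds\mid\mathcal F_r]\le1$. The filtration may include any initial randomness independent of $W$.*

*(b) $\mathbb EY=2I$, $\;I\le K\le2I$, and $\mathbb E\int\bar p_{T_0}\le2+2I$.*

*(c) For bounded $F$, $\;d\int Fp_s=(\int F\sigma_s)^\top dW_s$.*

*Proof.* Fix $z$ and let $X=p/\bar p\in(0,1]$. The maximum $\bar p$ increases only when $X=1$. Itô's formula therefore gives
$$d(1-X)^2=-2(1-X)k^\top dW+|k|^2ds, \tag{5}$$
$$d(p^2/\bar p)=2X\sigma^\top dW+(|\sigma|^2/\bar p)\,ds-d\bar p, \tag{6}$$
$$d(p\log\bar p)=(\log\bar p)\,\sigma^\top dW+d\bar p, \tag{7}$$
$$d(p\log p)=(1+\log p)\,\sigma^\top dW+\tfrac12(|\sigma|^2/p)\,ds. \tag{8}$$
To take expectations, we stop when $p$ leaves a compact subset of $(0,\infty)$ and then pass to the limit by monotone convergence. Part (a) follows from (5), since $0\le(1-X)^2\le1$.

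For almost every $z$, the positive local martingale $p(z)$ has constant mean, so it is a martingale. Equation (8) then gives
$$\mathbb E[p_{T_0}\log(p_{T_0}/p_0)]=\tfrac12\mathbb E\int|\sigma|^2/p\,ds,$$
where the limit on the left is justified by Jensen's inequality and Fatou's lemma. Integration over $z$ yields $\mathbb EY=2I$, and hence $K\le2I$.

By (6)–(8), the process $p(X-\log X)$ has drift $|\sigma|^2/\bar p-\frac12|\sigma|^2/p$. It starts at $p_0$ and is never below $p$, so its expected increment is nonnegative. This gives $K\ge I$. Equation (6) also gives $\mathbb E\bar p_{T_0}\le2p_0+\mathbb E\int|\sigma|^2/\bar p\,ds$, which completes (b).

The stochastic Fubini theorem [18] permits the exchange in (c) if $\int(\int|\sigma_s(z)|^2ds)^{1/2}dz<\infty$ almost surely. By Cauchy–Schwarz, this integral is at most $(Y\int\bar p_{T_0})^{1/2}$, which is finite by (b). ∎

Part (a) bounds the use that can be made of one sample during the rest of the run, wherever and whenever it is taken. The next lemma turns this into a lower bound.

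Let $\mathcal P_1,\dots,\mathcal P_J$ be countable Borel partitions of $\mathbb R^n$, and let $j(s)$ be a deterministic step function with values in $\{1,\dots,J\}$. A *test field* is a bounded field $H_s(z)\in\mathbb R^m$, progressively measurable with respect to $W$, with the following properties:

- $H_s$ is constant on each cell of $\mathcal P_{j(s)}$ and is nonzero on a bounded number of cells;
- $|H_s(z)|\le|k_s(z)|$ for all $s$ and $z$.

Define
$$\Gamma=\mathbb E\int\!\!\int H_s^\top\sigma_s\,ds,\qquad \mathcal V=J\,\mathbb E\int\sum_{c\in\mathcal P_{j(s)}}|H_s(c)|^2ds,$$
and let $\Upsilon(t)=\sup\{\mathbb E[Y\chi]:0\le\chi\le1,\ \mathbb E\chi\le t\}$. Since $Y$ is integrable, $\Upsilon(t)\to0$ as $t\to0$.

**Lemma 2.** *For every test field and every $\epsilon\le\epsilon_0(\omega/\lambda)$,*
$$\gamma\big(\Gamma-\epsilon I-\Upsilon(C\epsilon^{1/2})\big)\le(1+C\epsilon^{1/4})\big(\epsilon^2N^*(\epsilon)+\epsilon^{1/2}\mathcal V\big)^{1/2}. \tag{9}$$

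*Proof.* Take a controller satisfying (3) with $\sup_\phi\mathbb E_{\mathbb Q}N=N_0<\infty$. Put
$$\alpha=\epsilon^{3/4},\qquad\eta=\epsilon^{1/4},\qquad\pi_0=\frac b{1+b},\qquad\mu=\frac{2b}{1+b}.$$
Then $\mu=b+(1-b)\pi_0$ and $(1-b)\sqrt{\pi_0(1-\pi_0)}=\gamma\mu$. Assume that $\eta\le\pi_0/2$.

*Step 1: a random obstacle.* For $j\le J$ and $c\in\mathcal P_j$, draw independent variables $\theta_{j,c}\sim\mathcal N(0,\alpha^2/J)$. Set
$$\theta(z)=\sum_{j,c}\theta_{j,c}\mathbf 1_c(z),\qquad\pi(z)=\pi_0+\eta\sin(\theta(z)/\eta).$$
Each $\theta(z)$ has law $\mathcal N(0,\alpha^2)$.

Choose a countable partition into *pixels* that refines every $\mathcal P_j$ and satisfies
$$\mathbb E\sup_{\text{pixels }c}\int_cp_{T_0}\le\alpha^4.$$
By dominated convergence, it suffices to intersect the common refinement with a fine grid. Given $\theta$, label the pixels independently, with label $1$ having probability $\pi$ and label $0$ otherwise. Let $\phi=0$ on pixels with label $1$ and $\phi=\omega$ on the others.

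For the rest of this proof, $\mathbb P$, $\mathbb Q$ and $\mathbb Q^*$ include the draw of $\theta$ and the labels. Under $\mathbb P$ this draw is independent of $W$ and the seed.

*Step 2: linearization.* Define $\tilde\Psi,\tilde D$ by (2) with $\tilde w=b+(1-b)\pi$ in place of $w$. Conditional independence of the labels gives
$$\mathbb E(\Psi_{T_0}-\tilde\Psi_{T_0})^2\le C\alpha^4. \tag{10}$$
By Lemma 1(c) and the Itô isometry, $\mathbb E\int|D-\tilde D|^2ds\le C\alpha^4$.

Since $|\tilde w-\mu|\le|\theta|$ and $|\Psi-\tilde\Psi|\le1$, Jensen's inequality and (10) give $\mathbb E(\Psi_{T_0}-\mu)^4\le C\alpha^4$. Itô's formula for $(\Psi-\mu)^4$ then gives $\mathbb E\int(\Psi-\mu)^2|D|^2ds\le C\alpha^4$. As $\Psi,\mu\ge b$, we obtain
$$\mathbb E\int|u_s^*-\tilde D_s/\mu|^2ds\le C\alpha^4. \tag{11}$$

*Step 3: passing to the uncontrolled law.* Let $\zeta$ be the first time that $R_s=1-\eta$, or $T_0$ if there is no such time.

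The total variation distance from $\mathbb Q$ to $\mathbb Q^*$ is at most $\epsilon/2$, by Pinsker's inequality. The distance from $\mathbb Q^*$ to $\mathbb P$ is at most $C\alpha$, by Step 2. Since $\mathbb Q(\zeta<T_0)=(1-\eta)\mathbb P(\zeta<T_0)$, it follows that
$$\mathbb P(\zeta<T_0)\le C\alpha/\eta=C\epsilon^{1/2}. \tag{12}$$
Up to time $\zeta$ we have $R\ge1-\eta$. Together with (3) and (11), this gives
$$\mathbb E\int_0^\zeta|u_s-\tilde D_s/\mu|^2ds\le(1+C\eta)\epsilon^2,\qquad\mathbb E\,\#\{i:r_i\le\zeta\}\le\frac{N_0}{1-\eta}. \tag{13}$$

*Step 4: integration by parts.* A second sample in the same pixel reveals nothing new, so the sums below include only the first sample in each pixel. Let $\ell_i$ be its label, and define
$$U_s=\frac J{\alpha^2}\sum_cH_s(c)\,\theta_{j(s),c}-\sum_{i:\,r_i\le s\wedge\zeta}H_s(z_i)\frac{(\ell_i-\pi(z_i))\cos(\theta(z_i)/\eta)}{\pi(z_i)(1-\pi(z_i))}.$$

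Condition on the seed, the entire path $W$, and the labels seen by time $s\wedge\zeta$. This fixes $H_s$, $\sigma_s$, the event $\{s<\zeta\}$, and the value of $u_s$ on that event. Given the seed and $W$, every sampling decision is a function of the earlier labels. Hence the conditional law of the $\theta_{j,c}$ is their Gaussian law reweighted by
$$\prod_i\pi(z_i)^{\ell_i}(1-\pi(z_i))^{1-\ell_i}.$$

Consider the direction that moves each $\theta_{j(s),c}$ by the $l$th component of $H_s(c)$. It involves finitely many coordinates. In this direction, the derivative of the conditional log-density is $-[U_s]_l$, and the derivative of $[\tilde D_s]_l$ is $(1-b)\int\cos(\theta/\eta)[H_s]_l[\sigma_s]_l$. Integrate by parts, sum over $l$, and integrate over $s$:
$$\mathbb E\int_0^\zeta\Big(\frac{\tilde D_s}\mu-u_s\Big)^{\!\top}U_s\,ds=\frac{1-b}\mu\,\mathbb E\int_0^\zeta\!\!\int\cos(\theta/\eta)\,H_s^\top\sigma_s\,ds. \tag{14}$$

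We have $|H^\top\sigma|\le|\sigma|^2/p$ and $\mathbb E[1-\cos(\theta(z)/\eta)]\le\alpha^2/(2\eta^2)=\epsilon/2$. By the independence of $\theta$ and $W$, and by (12), the right side of (14) is at least
$$\frac{1-b}\mu\big(\Gamma-\epsilon I-\Upsilon(C\epsilon^{1/2})\big).$$

*Step 5: the size of $U$.* Given $\theta$, $W$ and the seed, the terms of the second sum in $U_s$ are bounded martingale differences in $i$. Their number is integrable by (13). The two sums are therefore orthogonal, and
$$\mathbb E\int|U_s|^2ds\le\frac{\mathcal V}{\alpha^2}+\frac{1+C\eta}{\pi_0(1-\pi_0)}\,\mathbb E\sum_{i:\,r_i\le\zeta}\int_{r_i}^{T_0}|H_s(z_i)|^2ds.$$
By $|H|\le|k|$, Lemma 1(a) and (13), the last expectation is at most $N_0/(1-\eta)$.

Apply Cauchy–Schwarz to the left side of (14), use (13), and multiply by $\sqrt{\pi_0(1-\pi_0)}$. Taking the infimum over controllers gives (9). ∎

*Lower bound in Proposition 1.* For a cell $c$ with a fixed point $z_c\in c$, let $H_s(c)$ have the direction of $k_s(z_c)$ and length $\inf_c|k_s|$. For every $z\in c$,
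$$|H_s(c)|\le|k_s(z)|,\qquad|H_s(c)-k_s(z)|\le2\sup_{z',z''\in c}|k_s(z')-k_s(z'')|. \tag{15}$$

Take $J=1$ and a grid of mesh $1/M$. Reset $H_s(c)$ to zero if $|z_c|>M$ or $|H_s(c)|>M$. This is a test field with $\mathcal V<\infty$, so (9) gives
$$\liminf_{\epsilon\to0}\epsilon\sqrt{N^*(\epsilon)}\ge\gamma\Gamma.$$
Since $k_s$ is continuous in $z$, dominated convergence gives $\Gamma\to K\ge I$ as $M\to\infty$. Only indicator penalties were used.

*Upper bound in Proposition 1.* Sample as in Section II-D, and set
$$Z_s=\hat\Psi_0+\int_0^s\hat E_r[w\sigma_r]^\top dW_r.$$
Let $\zeta$ be the exit time of $Z$ from $(b/2,2)$, capped at $T_0$. Apply $u_s=\hat E_s[w\sigma_s]/Z_s$ before $\zeta$ and zero afterwards. Then $R_{T_0}=Z_\zeta/Z_0\le2/b$. By (4) and the Itô isometry,
$$\mathbb E(Z_0-\Psi_0)^2\le1/\nu,\qquad\mathbb E(Z_\zeta-\Psi_\zeta)^2\le(1+K)/\nu.$$

On $\{\zeta<T_0\}$ we have $|Z_\zeta-\Psi_\zeta|\ge b/2$. Thus $|Z_\zeta-\Psi_{T_0}|\le(1+2/b)|Z_\zeta-\Psi_\zeta|$ always holds. Bounding relative entropy by the chi-square divergence gives
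$$\mathrm{KL}(\mathbb Q\|\mathbb Q^*)\le\frac1b\,\mathbb E\Big(\frac{Z_\zeta}{Z_0}-\frac{\Psi_{T_0}}{\Psi_0}\Big)^2\le\frac{C(1+I)}\nu.$$
So (3) holds with $\nu=2C(1+I)/\epsilon^2$. By Lemma 1(b), $\mathbb E_{\mathbb Q}N\le(2/b)\,\nu\,(2+2I)$. This proves Proposition 1. ∎

### B. Calculation of the exact constant with linear systems

**Assumption 3.** In (1), $f(x,s)=\mathbf A_sx+\mathbf a_s$ and $\mathbf B(x,s)=\mathbf B_s$, with continuous coefficients. Let $\Phi$ be the transition matrix, and put
$$\mathbf G_s=\Phi(T,s)\mathbf B_s,\qquad\Sigma_s=\int_s^T\mathbf G_r\mathbf G_r^\top dr.$$
We assume that $\Sigma_{T_0}$ is positive definite.

Assumption 1 then holds. The density $p_s$ is that of $\mathcal N(y_s,\Sigma_s)$, where $y_s$ is the predicted terminal state, and $\sigma_s=p_s\mathbf G_s^\top\Sigma_s^{-1}(z-y_s)$. Define
$$|v|_s=|\Sigma_s^{-1/2}v|,\qquad d_s(z)=|z-y_s|_s,\qquad\iota_s=\operatorname{tr}(\mathbf G_s^\top\Sigma_s^{-1}\mathbf G_s)=-\frac d{ds}\log\det\Sigma_s.$$
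We have $|\sigma_s|\le\sqrt{\iota_s}\,d_s\,p_s$ and $\int|\sigma_s|^2/p_s=\iota_s$. Under $p_s$, the variable $d_s^2$ is chi-square with $n$ degrees of freedom. In particular, $Y=2I$ is deterministic, and
$$I=\frac12\int\iota_s\,ds=\frac12\log\frac{\det\Sigma_0}{\det\Sigma_{T_0}}. \tag{16}$$

**Proposition 2.** *There are $C,\epsilon_0>0$, depending only on $n$ and $\omega/\lambda$, such that under Assumptions 2 and 3, whenever $I\ge1$ and $\epsilon\le\epsilon_0$,*
$$1-C\epsilon^{1/(5n+4)}\;\le\;\frac{\epsilon^2N^*(\epsilon)}{\gamma^2I^2}\;\le\;1+C\big(\epsilon^{2/5}+I^{-1/2}\big).$$
*The lower bound holds even for indicator penalties.*

*Proof of the lower bound.* We use one partition for each scale of the predicted covariance. Let $\rho=\epsilon^{-1/(10n+8)}$, $\delta=\rho^{-4}$ and $J=\lceil2I\rceil$.

Split $[0,T_0]$ into $J$ intervals with $\int\iota_s\,ds\le1$ on each, and let $s_j$ be their left endpoints. On the $j$th interval, the eigenvalues of $\Sigma_{s_j}^{-1}\Sigma_s$ are at most $1$ and have product at least $e^{-1}$. Hence
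$$e^{-1}\Sigma_{s_j}\le\Sigma_s\le\Sigma_{s_j}.$$

Let $\mathcal P_j$ be the image under $\Sigma_{s_j}^{1/2}$ of a grid of cubes of diameter $\delta/2$. On the $j$th interval its cells have $|\cdot|_s$-diameter at most $\sqrt e\,\delta/2<\delta$. Define $H_s$ as in (15) on the cells that meet $\{d_s\le\rho\}$, and set it to zero elsewhere. There are at most $C(\rho/\delta)^n$ such cells, and $|H_s|^2\le\rho^2\iota_s$. Therefore
$$\mathcal V\le C\rho^{5n+2}I^2.$$

We next bound the oscillation of $k_s$ on one of these cells. Let $z,z'$ lie in the cell, and choose $r\le s$ with $\bar p_s(z)=p_r(z)$. Since $p_r(z)\ge p_s(z)$ and $\det\Sigma_r\ge\det\Sigma_s$, we have $d_r(z)\le d_s(z)\le\rho+1$. Also $|z-z'|_r\le|z-z'|_s\le\delta$. It follows that
$$\log\bar p_s(z')\ge\log p_r(z')\ge\log\bar p_s(z)-(\rho+2)\delta.$$
The same bound holds for $\log p_s$, and both hold with $z$ and $z'$ exchanged. So $p_s/\bar p_s\in(0,1]$ oscillates by at most $2(\rho+2)\delta$.

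On the cell, the vector $\sigma_s/p_s$ has norm at most $(\rho+1)\sqrt{\iota_s}$ and oscillates by at most $\delta\sqrt{\iota_s}$. Thus $k_s$ oscillates by at most $C\rho^2\delta\sqrt{\iota_s}$. Using (15) and $\int|\sigma_s|\le\sqrt{\iota_s}$, we get
$$\int(k_s-H_s)^\top\sigma_s\le C\rho^2\delta\,\iota_s+\iota_s\int_{d_s>\rho}d_s^2\,p_s\le C\rho^{-2}\iota_s.$$
By Lemma 1(b), $\Gamma\ge(1-C\rho^{-2})I$.

Finally, $\Upsilon(t)\le2It$ and $\epsilon^{1/2}\rho^{5n+2}=\rho^{-2}=\epsilon^{1/(5n+4)}$. Substitution in (9) gives the claim. ∎

The upper bound needs the size of the retained sample and the variance it produces. Let
$$V_s=\int\Big(\frac w{\Psi_s}-1\Big)^2\frac{|\sigma_s|^2}{\bar p_s}.$$

**Lemma 3.** *If $I\ge1$, then*
$$\mathbb E^*\Big(\int\bar p_{T_0}-I\Big)^2\le CI,\qquad\mathbb E^*\int V_s\,ds\le\gamma^2I+C\sqrt I.$$

*Proof.* Put $\Lambda_s=\log\bar p_s+\frac12\log\det(2\pi\Sigma_s)$. Since $\bar p_s\ge p_s$ and $\det\Sigma_s$ is nonincreasing,
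$$-d_s^2/2\le\Lambda_s\le0.$$
Hence $\int|\Lambda_s|p_s\le C$ and $\int(2+|\Lambda_s|)|\sigma_s|\le C\sqrt{\iota_s}$. The Gaussian tails justify the exchanges of integrals below.

By (7),
$$d(p\Lambda)=\Lambda\sigma^\top dW+d\bar p-\tfrac12\iota\,p\,ds.$$
Integrate over $z$ and $s$. This expresses $\int\bar p_{T_0}-I$ as a bounded term plus a martingale with quadratic variation at most $CI$. Since $d\mathbb Q^*/d\mathbb P\le1/b$, the first claim follows.

Adding (6), we see that $F=p^2/\bar p+p\Lambda$ satisfies $\int|F_s|\le C$ and
$$dF=\Big(\frac{2p}{\bar p}+\Lambda\Big)\sigma^\top dW+\Big(\frac{|\sigma|^2}{\bar p}-\frac12\iota\,p\Big)ds.$$

Let $\psi_s(z)=(w(z)-\Psi_s)^2/\Psi_s$. As a function of $\Psi_s\in[b,1]$, it is bounded together with its first two derivatives. Apply Itô's formula under $\mathbb P$ to the bounded process $\int\psi_sF_s$, using $d\Psi=D^\top dW$. The result is
$$\mathbb E\int\Psi_sV_s\,ds\le\frac12\mathbb E\int\iota_s\Big(\int\psi_sp_s\Big)ds+C+C\,\mathbb E\int\big(|D_s|^2+|D_s|\sqrt{\iota_s}\big)ds.$$
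Since $\mathbb E\int|D_s|^2ds\le1$, the last two terms total at most $C\sqrt I$.

The inequality $(1-w)(w-b)\ge0$ gives Kantorovich's bound
$$\int(w-\Psi_s)^2p_s\le(1-\Psi_s)(\Psi_s-b)\le\gamma^2\Psi_s^2.$$
So the first term is at most $\frac12\gamma^2\int\iota_s\,\mathbb E\Psi_s\,ds=\gamma^2I\Psi_0$. To finish, note that $\mathbb E^*V_s=\mathbb E[\Psi_sV_s]/\Psi_0$. ∎

*Proof of the upper bound in Proposition 2.* Put
$$\eta=\epsilon^{2/5},\qquad\kappa=\eta+I^{-1/2},\qquad\nu=(1+C_1\kappa)\gamma^2I/\epsilon^2,$$
where $C_1$ is chosen below. For small $\epsilon$ we have $\nu\ge I\ge1$. Sample as in Section II-D and apply
$$\hat u_s=\frac{\hat E_s[w\sigma_s]}{\hat\Psi_s}-\hat E_s[\sigma_s]. \tag{17}$$
The second term is a control variate, since $\int\sigma_s=0$. As a safeguard, switch permanently to $u=0$ if $R_s$ reaches $2/b$. Then $R$ is a bounded martingale.

*Step 1: the error under $\mathbb Q^*$.* For all $s\le T_0$ let $e_s=\hat u_s-u_s^*$, so that
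$$e_s=\Big(\hat E_s\big[(w/\Psi_s-1)\sigma_s\big]-u_s^*\Big)+\hat E_s[w\sigma_s]\Big(\frac1{\hat\Psi_s}-\frac1{\Psi_s}\Big).$$
Condition on $W$ and use (4). The first term has second moment $V_s/\nu$. Both this term and $\hat E_s[w\sigma_s]-D_s$ have $L^4$ norm at most $C\sqrt{\iota_s/\nu}$. The $L^4$ norm of $\hat\Psi_s-\Psi_s$ is at most $C/\sqrt\nu$.

The second term therefore has $L^2$ norm at most $C(|D_s|/\sqrt\nu+\sqrt{\iota_s}/\nu)$. Since $|D_s|\le\sqrt{\iota_s}$ and $\hat\Psi_s,\Psi_s\ge b$, the $L^4$ norm of $e_s$ is at most $C\sqrt{\iota_s/\nu}$. Lemma 3, the bound $\mathbb E^*\int|D_s|^2ds\le1/b$, and Minkowski's inequality now give
$$\mathbb E^*\int|e_s|^2ds\le\frac{\gamma^2I+C\sqrt I}\nu,\qquad\mathbb E^*\Big(\int|e_s|^2ds\Big)^2\le\frac{CI^2}{\nu^2}. \tag{18}$$

*Step 2: the error in closed loop.* The density process of $\mathbb Q$ with respect to $\mathbb Q^*$ is $L_s=R_s\Psi_0/\Psi_s\le2/b^2$. Let $\zeta$ be the first time that $L_s=1+\eta$, capped at $T_0$.

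Up to $\zeta$ we have $R_s\le(1+\eta)/b<2/b$, so the safeguard is inactive. On this interval,
$$\log L_s=\int_0^se^\top dW^*-\frac12\int_0^s|e|^2dr,$$
where $W^*_s=W_s-\int_0^su^*dr$ is a $\mathbb Q^*$-Brownian motion. The fourth-moment Burkholder–Davis–Gundy inequality and (18) give
$$q:=\mathbb Q^*(\zeta<T_0)\le C\eta^{-4}I^2/\nu^2\le\frac{C\eta\,\epsilon^2}{1+C_1\kappa}.$$
Consequently,
$$2\,\mathrm{KL}(\mathbb Q\|\mathbb Q^*)\le2\,\mathbb E_{\mathbb Q}\log L_\zeta+Cq\le(1+\eta)\,\mathbb E^*\!\int|e_s|^2ds+Cq\le\frac{1+C\kappa}{1+C_1\kappa}\,\epsilon^2.$$
The last constant $C$ does not depend on $C_1$. Taking $C_1=C$ proves (3).

*Step 3: the number of samples.* Under $\mathbb Q^*$ and given $W$, the count $N$ is Poisson with mean $\nu\int\bar p_{T_0}$. Lemma 3 gives $\mathbb E^*N\le\nu(I+C\sqrt I)$ and $\mathbb E^*N^2\le C\nu^2I^2$. Hence
$$\mathbb E_{\mathbb Q}N\le(1+\eta)\,\mathbb E^*N+C\,(q\,\mathbb E^*N^2)^{1/2}\le(1+C\kappa)\frac{\gamma^2I^2}{\epsilon^2}.\qquad∎$$

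### C. Growth of the sampling complexity for unstable dynamics

**Assumption 4.** The system is linear and time-invariant, and $(\mathbf A,\mathbf B)$ is controllable.

Define
$$\mathbf P_t=\int_0^te^{\mathbf Ar}\mathbf B\mathbf B^\top e^{\mathbf A^\top r}dr,\qquad h=\sum_i\max\{\operatorname{Re}\lambda_i(\mathbf A),0\},$$
where eigenvalues are counted with multiplicity. The matrix $\mathbf P_t$ is the continuous-time version of the covariance studied in [1], and $\Sigma_s=\mathbf P_{T-s}$. The Appendix shows that
$$\log\det\mathbf P_T=2hT+O(\log T). \tag{19}$$

**Corollary 1.** *Suppose that Assumptions 2 and 4 hold.*

*(a) If $h>0$ and $T-T_0>0$ is fixed, then $N^*(\epsilon)=(1+o(1))\gamma^2h^2T^2/\epsilon^2$ as $T\to\infty$ and $\epsilon\to0$, at any relative rate.*

*(b) If (3) is required with $T_0=T$, then $N^*(\epsilon)=\infty$ for all sufficiently small $\epsilon$, even for indicator penalties.*

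*Proof.* Part (a) combines Proposition 2 with (16) and (19). For (b), a controller for $[0,T]$ also satisfies (3) for every $T_0<T$. As $T_0\to T$ we have $I\to\infty$, while the constants in Proposition 2 do not change. ∎

Part (b) shows that control over the whole horizon requires some restriction on the penalty. A Lipschitz condition is enough, and it leaves the leading constant unchanged.

**Corollary 2.** *Suppose that Assumption 4 holds with $h>0$. Let $N^*_{\rm Lip}(\epsilon,T)$ be the sampling complexity for $T_0=T$ and 1-Lipschitz penalties with values in $[0,\omega]$. Here (3) says exactly that the cost is within $\lambda\epsilon^2/2$ of optimal. Then*
$$\lim_{\epsilon\to0}\liminf_{T\to\infty}\frac{\epsilon^2N^*_{\rm Lip}(\epsilon,T)}{T^2}=\lim_{\epsilon\to0}\limsup_{T\to\infty}\frac{\epsilon^2N^*_{\rm Lip}(\epsilon,T)}{T^2}=\gamma^2h^2.$$

*Proof. Upper bound.* Until time $T-1$, use the controller of Proposition 2 with squared error $\epsilon^2-\epsilon^3$. At that time, sample $\phi$ on a fine grid in a large ball around $y_{T-1}$. The covariance $\Sigma_{T-1}=\mathbf P_1$ is fixed. So a number of samples independent of $T$ gives a function $\hat\phi$ with values in $[0,\omega]$ for which $\int|\phi-\hat\phi|p_{T-1}$ is as small as desired.

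On $[T-1,T]$, apply the exact PI control for $\hat\phi$. Given the past, the relative entropy of this stage is the relative entropy between the normalized densities proportional to $e^{-\hat\phi/\lambda}p_{T-1}$ and $e^{-\phi/\lambda}p_{T-1}$. It is at most a constant times $\int|\phi-\hat\phi|p_{T-1}$, so it can be made smaller than $\epsilon^3/2$. The chain rule for relative entropy gives (3), and (19) gives the count.

*Lower bound.* Project the state orthogonally onto the orthogonal complement of the invariant subspace belonging to the eigenvalues with $\operatorname{Re}\lambda_i\le0$. The projected state follows a controllable linear system with exactly the unstable eigenvalues. The projection is 1-Lipschitz, so it suffices to treat this system.

Fix a small $\epsilon$ and take $T_0=T-\sqrt T$. Then $I\sim hT$ by (19), and the least eigenvalue of $\Sigma_{T_0}$ tends to infinity by (20) in the Appendix.

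In Lemma 2, use as pixels the cubes of a grid of side $4n\omega/\alpha^2$. Replace each cell from the proof of Proposition 2 by the union of the pixels whose centers it contains. For large $T$, the cells still have $|\cdot|_s$-diameter below $\delta$, the cell count keeps its bound, and each pixel has $p_{T_0}$-mass below $\alpha^4$.

On a pixel $c$ with label $0$, now set
$$\phi(z)=\min\{\omega,\operatorname{dist}(z,\partial c)\}.$$
This penalty is 1-Lipschitz. It differs from the indicator penalty only inside a periodic set of volume fraction at most $\alpha^2/2$. Modulo the grid, $p_{T_0}$ tends to the uniform density, uniformly in its mean. So for large $T$, the change in $\Psi_{T_0}$ is at most $\alpha^2$, and (10) still holds.

The proof of Lemma 2 uses three facts about the penalty: the bounds $b\le w\le1$, inequality (10), and that an answer is determined by the sampled point and the label of its pixel. All three remain true, so the lower bound of Proposition 2 applies. ∎

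**Remark 1.** A known quadratic state cost, as in [1], can be added to the linear problem. Write $u=u^{\rm LQ}+v$, where $u^{\rm LQ}$ is the optimal feedback for that cost. Completing the square reduces the total cost to a constant plus the expectation of $\phi(x_T)+\frac\lambda2\int_0^T|v|^2ds$. Propositions 1 and 2 then apply to the system with this inner loop closed.

Under Assumption 4 and with a positive definite running state weight, the Riccati gain converges to a stabilizing gain as the time to go increases. Thus $\Sigma_0$ stays bounded, while $\Sigma_{T_0}$ depends only on $T-T_0$. For a fixed gap, $N^*(\epsilon)=O(\epsilon^{-2})$ uniformly in the horizon.

## IV. EXAMPLE

Consider a continuous-time analogue of the planar aerial vehicle in [1], with a terminal penalty and no quadratic state cost. Each of the two axes has
$$\mathbf A=\begin{bmatrix}0&1\\0&a\end{bmatrix},\qquad\mathbf B=\begin{bmatrix}0\\1\end{bmatrix}.$$
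For one axis, $\det\mathbf P_t=t^4/12$ when $a=0$. Otherwise,
$$\det\mathbf P_t=\frac{t(e^{2at}-1)}{2a^3}-\frac{(e^{at}-1)^2}{a^4}.$$
Table I follows from (16) and Proposition 2. Its last column is the leading term as $T\to\infty$ and $\epsilon\to0$, with $\tau=T-T_0$ fixed.

**Table I. Samples necessary and sufficient for the entire run.**

| Velocity dynamics | $I$ | $N^*(\epsilon)$ |
|---|---|---|
| $a<0$ | $\log T+O(1)$ | $\gamma^2\log^2T/\epsilon^2$ |
| $a=0$ | $4\log(T/\tau)$ | $16\gamma^2\log^2T/\epsilon^2$ |
| $a>0$ | $2aT+\log T+O(1)$ | $4\gamma^2a^2T^2/\epsilon^2$ |

The three cases are ordered as in the experiments of [1]. In the present setting the ordering holds for the best possible controller, so it cannot be removed by changing the estimator or the proposal.

## V. CONCLUSION AND DISCUSSION

For a bounded terminal penalty, the closed-loop sampling complexity is governed by the square of the information that the uncontrolled trajectory reveals about its endpoint. For linear systems this information is a log-determinant of covariances. The controller (17) is then optimal, including the leading constant, as $\epsilon\to0$ and $I\to\infty$.

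The results have three limits. First, the upper bounds need the transition density and do not charge for computation, whereas the method in [1] needs only a simulator. Second, the lower bounds use penalties with structure at many scales, and a single convex obstacle may be easier. Third, unknown running costs are not covered. For nonlinear systems, the constants in Proposition 1 differ by a factor depending on $\omega/\lambda$, and closing this gap remains open.

## APPENDIX

*Proof of (4).* Let $\Delta$ be the centered sum of a vector function $v$ over a Poisson process with intensity measure $M$. Its joint cumulants of order at least two are the integrals of the corresponding products of components of $v$. Its covariance is therefore $\mathbf S=\int vv^\top dM$, and
$$\mathbb E|\Delta|^4=\int|v|^4dM+(\operatorname{tr}\mathbf S)^2+2\operatorname{tr}(\mathbf S^2)\le\int|v|^4dM+3(\operatorname{tr}\mathbf S)^2.$$
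Take $v=F/(\nu\bar p_s)$ and $dM=\nu\bar p_s\,dz$. ∎

*Proof of (19).* A change of basis shifts $\log\det\mathbf P_T$ by a constant. So assume that $\mathbf A=\operatorname{diag}(\mathbf A_+,\mathbf A_0)$, where $\mathbf A_+$ carries the eigenvalues with positive real part. Then $\operatorname{tr}\mathbf A_+=h$.

With $\mathbf E=\operatorname{diag}(e^{-\mathbf A_+T},\mathbf I)$, the entries of $\mathbf E\mathbf P_T\mathbf E^\top$ grow at most polynomially in $T$. This gives the upper bound.

Controllability gives $\mathbf P_1\ge c\mathbf I$ for some $c>0$. Hence, for $T\ge2$,
$$\mathbf P_T\ge\mathbf P_1+e^{\mathbf A(T-1)}\mathbf P_1e^{\mathbf A^\top(T-1)}\ge c\operatorname{diag}\big(e^{\mathbf A_+(T-1)}e^{\mathbf A_+^\top(T-1)},\ \mathbf I\big). \tag{20}$$
Taking determinants gives the lower bound. ∎
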